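\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Worst-Case Voltage Tolerance of Simulation-free Clearing Time Estimates: A Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-free estimates of the critical clearing time (CCT) are derived for constant voltage magnitudes, and it has been suggested that they extend to a band of $10\%$. We determine, up to constant factors, the widest band that any estimate can cover in the worst case. We consider lossless structure-preserving networks with $n$ buses and fixed injections. Degrees and inertias are bounded, susceptances and dampings are bounded above and below, and equilibrium line angles are bounded away from $\pi/2$. If the voltages vary arbitrarily in time within $c/\sqrt n$ of nominal, every such network admits a closed-form lower bound on the CCT of self-clearing line faults that does not decay with $n$. Conversely, we construct radial networks of identical lines, with any positive loading, in which a temporary fluctuation of size $C/\sqrt n$ destroys transient stability without a fault. In the same networks, a single common rise of all voltages by $C/\sqrt n$ drives a line angle beyond $\pi/2$.
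\end{abstract}

\section{Introduction}

Dynamic security assessment must decide, for a long list of faults, whether protection acts soon enough to preserve synchronism. A certificate that avoids simulation is most useful if it stays valid while the operating conditions drift. Voltage magnitudes are a basic example, since swing models freeze them and real grids do not.

Vu, Al Araifi, Elmoursi and Turitsyn \cite{source} obtained a simulation-free lower bound on the critical clearing time (CCT). They select a function from the Lyapunov family of \cite{lff} and limit its growth rate during the fault. Their Remark 1 proposes to accommodate voltage setpoints that fluctuate by $10\%$ by widening the sector bound on the power flows, with no restriction on the size of the network. This raises the question of how wide a voltage band a CCT certificate can actually cover.

Later work treats robustness one network at a time. Uncertain equilibria are handled in \cite{robust}. Admissible sizes of time-varying disturbances are computed by input-to-state methods in \cite{iss} and by a small-gain argument in \cite{lee}. Energy certificates for steps in the injections are given in \cite{chertkov}. For voltages known only to lie in a band, \cite{bacic} certifies the existence of a phase-locked state. To our knowledge, the worst-case dependence of the admissible band on network size has not been determined.

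The closest scaling law is static and linear. In a graph with $N$ unit resistors, the unit electrical flow between adjacent nodes has $\ell^1$ norm at most $\sqrt N$. This order is attained by one edge in parallel with $\sqrt N$ paths of length $\sqrt N$; see \cite{srs}. Such a bound does not control moving voltages. Periodic couplings can cause parametric resonance \cite{bamieh}. Even without inertia, time-dependent coefficients in a fixed range can concentrate a diffusion by a power of its length scale \cite{gpz,az}. The usual argument with one quadratic Lyapunov function yields a band of order $n^{-3/2}$ for $n$ buses (Appendix \ref{app.notation}).

The objective of this paper is to show that the correct order is $n^{-1/2}$, with no logarithmic factor, for lossless networks with uniformly bounded local data. The positive result holds for the nonlinear model, every topology of bounded degree, every mixture of generators and loads, and every measurable voltage signal. The negative result holds already for radial networks, where every constant voltage profile in the band has a nearby equilibrium. It concerns the true dynamics, and so it limits every method of certification.

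Section \ref{sec:model} introduces the model. Section \ref{sec:screen} states the certificate and the square-root law, and Section \ref{sec:example} presents the extremal networks. Section \ref{sec:end} concludes, and the proofs are in the Appendix.

\section{Structure-Preserving Model with Fluctuating Voltages}
\label{sec:model}

We use the lossless model of \cite{bergen,source} on a connected graph with $n\ge2$ buses and line set $\mathcal E$:
\begin{equation}\label{eq.model}
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j\in\mathcal N_k}V_k(t)V_j(t)B_{kj}\sin\delta_{kj}=P_k .
\end{equation}
Here $\delta_{kj}=\delta_k-\delta_j$, the set $\mathcal N_k$ contains the neighbors of $k$, and the injections $P_k$ are constant. Load buses have $m_k=0$. Nominal voltages are absorbed into $B_{kj}$, so the nominal value of $V_k$ is $1$. For $0<\varepsilon<1$, an \emph{$\varepsilon$-signal} is a measurable $V(t)$, $t\ge0$, with $|V_k(t)-1|\le\varepsilon$ for all $k$ and $t$. The system starts at rest at an equilibrium $\delta^*$ for the nominal voltages.

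Fix $\Lambda\ge3$ and $0<\lambda<\pi/2$. A network is \emph{admissible} if its degrees are at most $\Lambda$ and
\begin{equation}\label{eq.class}
\Lambda^{-1}\le B_{kj},d_k\le\Lambda,\quad 0\le m_k\le\Lambda,\quad |\delta^*_{kj}|\le\lambda
\end{equation}
for all buses and lines. Unless stated otherwise, constants depend only on $\Lambda$ and $\lambda$. As in \cite{source}, the polytopes $\mathcal Q\subset\mathcal P$ are defined by $|\delta_{kj}|\le\pi/2$ and by $|\delta_{kj}+\delta^*_{kj}|\le\pi$, respectively, on all lines.

A self-clearing fault removes a line $\{u,v\}$ during an interval $[t_F,t_F+\tau]$, $t_F\ge0$. We say that the system \emph{recovers} if $\delta_{kj}\to\delta^*_{kj}$ on all lines and $\dot\delta\to0$. Angles are real numbers, so a slipped pole counts as a failure. The \emph{robust CCT} $\tau_{uv}(\varepsilon)$ is the supremum of those $\bar\tau$ such that the system recovers for all $\tau\in[0,\bar\tau]$, all $t_F$, and all $\varepsilon$-signals that are eventually nominal. It is zero if there is no such $\bar\tau$.

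\begin{remark}
Remark 1 of \cite{source} represents the deviation of a flow by $V_kV_jB_{kj}(\sin\delta_{kj}-\sin\delta^*_{kj})$. This is exact when the voltages are constant and $\delta^*$ is their equilibrium, a case that our results do not contradict. When the voltages move and the injections do not, the term $(V_kV_j-1)B_{kj}\sin\delta^*_{kj}$ is left over. It is small on each line, but it acts on all lines at once.
\end{remark}

\section{Contingency Screening under Voltage Fluctuations}
\label{sec:screen}

\subsection{Bounding the Fault-free Dynamics}

The central estimate concerns the motion caused by the voltages alone. It is proven in Appendices \ref{app.notation}--\ref{app.inertia}.

\begin{theorem}\label{th.bound}
There are constants $c_1>0$ and $C_1\ge1$ such that, for every admissible network, every $\varepsilon\le c_1/\sqrt n$ and every $\varepsilon$-signal, the fault-free trajectory satisfies
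\[
|\delta_{kj}(t)-\delta^*_{kj}|\le C_1\varepsilon\sqrt n,\qquad \{k,j\}\in\mathcal E,\ t\ge0 .
\]
\end{theorem}

The proof uses Lyapunov functions that change as the instant of observation approaches. Without inertia, Moreau envelopes of the potential energy \cite{brezis} give the estimate up to a factor $\sqrt{\ln n}$, which comes from summing over time scales. We remove this factor by replacing the quadratic penalty in the envelope with a Hopf--Cole solution \cite{hopf} of a viscous Hamilton--Jacobi equation. Inertia is then handled by interpolating resolvent bounds, in the manner of \cite{stein}. This shows that the fast part of a voltage signal is harmless.

\subsection{Estimation of the Critical Clearing Time}

Define the energy barrier
\[
W_{\min}=\min_{e\in\mathcal E}B_e\Big[\cos\delta_e^*-\Big(\frac\pi2-|\delta^*_e|\Big)\sin|\delta^*_e|\Big].
\]
For constant voltages, the growth-rate argument of \cite{source}, applied to the classical energy, gives the CCT bound
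\begin{equation}\label{eq.tau}
\tau^0_{uv}=\frac{4d_ud_v}{d_u+d_v}\,\frac{W_{\min}}{B_{uv}^2}.
\end{equation}
By \eqref{eq.class}, this is bounded below independently of $n$. Appendix \ref{app.cct} shows that any fixed fraction of it survives in a band of order $n^{-1/2}$.

\begin{theorem}\label{th.cct}
For each $\kappa\in(0,1)$ there is $c=c(\Lambda,\lambda,\kappa)>0$ with the following property. In an admissible network driven by an $\varepsilon$-signal with $\varepsilon\le c/\sqrt n$, let a line $\{u,v\}$ be removed at any instant for a time $\tau\le\kappa\tau^0_{uv}$. Then the trajectory stays in $\mathcal Q$ forever, and it recovers if the signal is eventually nominal. In particular, $\tau_{uv}(\varepsilon)\ge\kappa\tau^0_{uv}$.
\end{theorem}

\begin{remark}
No rate limit is imposed on the voltages. They may be produced by any controller, provided that they remain in the band at all times, including during the fault.
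\end{remark}

\subsection{The Widest Certifiable Band}

Let $\varepsilon^*(n)$ be the supremum of those $\varepsilon$ for which $\tau_{uv}(\varepsilon)>0$ on every line of every admissible network with at most $n$ buses. No certificate that applies to this whole class can cover a wider band.

\begin{corollary}\label{cor}
There are constants $c,C>0$ such that
\[
c/\sqrt n\le\varepsilon^*(n)\le C/\sqrt n\qquad\text{for all }n\ge2 .
\]
\end{corollary}

The lower bound is Theorem \ref{th.cct}. The upper bound follows from Theorem \ref{th.example} below, because consecutive networks there differ in size by a factor of at most four.

\section{Illustration on Radial Networks}
\label{sec:example}

\subsection{Two Areas Joined by a Tie Line}

Let $J=2^H$ and $f_0=\sin\lambda$. The first area is a complete binary tree of depth $H$, with a path of $J$ further lines, called a feeder, attached to each of its $J$ leaves. The far end of each feeder injects $f_0$, each leaf of the binary tree consumes $f_0-f_0/J$, and the other injections are zero. The second area is a copy with opposite injections. A tie line joins the two roots.

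All susceptances and dampings equal $1$. The inertias are any numbers in $[0,\Lambda]$ that depend only on the distance to the tie line. The resulting network $\mathcal T_J$ is a tree of maximum degree three with
\[
n=2(J^2+2J-1)
\]
buses. In absolute value, the equilibrium angle is $\lambda$ on the tie line and the feeders, and $\arcsin(2^{-i}f_0)$ on the binary tree lines at depth $i$. Thus $\mathcal T_J$ is admissible.

\subsection{Loss of Stability without a Fault}

The following result is proven in Appendices \ref{app.slip} and \ref{app.step}.

\begin{theorem}\label{th.example}
There are constants $C_2$ and $J_0$ such that, for $J\ge J_0$ and $\varepsilon=C_2/\sqrt n$, the fault-free network $\mathcal T_J$ has these properties.
\begin{itemize}
\item[(a)] Some $\varepsilon$-signal, nominal after a finite time, drives the trajectory out of $\mathcal P$ permanently. Hence $\tau_{uv}(\varepsilon)=0$ for every line.
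\item[(b)] The signal $V_k(t)=1+\varepsilon$, for all $k$ and $t>0$, drives the trajectory out of $\mathcal Q$. So does $V_k(t)=1-\varepsilon$.
\end{itemize}
\end{theorem}

A power flow calculation detects neither effect. On a tree, each constant profile in the band has an equilibrium with $\sin\delta_{kj}=\sin\delta^*_{kj}/(V_kV_j)$, whose line angles are within $O(\varepsilon)$ of nominal. These small changes, however, add up to order $\varepsilon J$ along a feeder. To reach the new equilibrium, a whole area must rotate by that amount against its total damping, and the tie line cannot supply the power quickly enough. The construction is a radial counterpart of the parallel-path example in \cite{srs}, with damping in place of the return path.

\section{Conclusions and Path Forward}
\label{sec:end}

For lossless networks with bounded local data, the worst-case voltage band compatible with a positive CCT has order exactly $n^{-1/2}$. Within a small multiple of this band, the closed-form estimate \eqref{eq.tau} loses only a prescribed fraction. A fixed band such as $10\%$ cannot be certified for all sizes at any fixed positive loading, even for radial networks of identical lines.

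We have not evaluated the constants, so the theorems give a scaling law and not yet a numerical band for a particular grid. A given topology may also tolerate much more than the worst case. Natural next steps are to compute the constants from network data, and to include losses and permanent outages.

\section{Appendix}

\subsection{Notation and a Quadratic Estimate}
\label{app.notation}

We write $a\lesssim b$ for $a\le Cb$. The letters $c,C$ denote positive constants that may change from line to line. Put $\ell=1+\ln n$. Orient the lines and let $E$ be the incidence matrix, so that $(E\delta)_e=\delta_e$.

Line vectors carry the Euclidean inner product, and bus vectors carry $\ip xy=\sum_kd_kx_ky_k$. Both norms are written $\|\cdot\|$. With $D=\diag(d_k)$, the adjoint of $E$ is $E^*=D^{-1}E^T$. The operators $E,E^*$ are bounded by constants in both $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|x\|_\infty\lesssim\|x\|\lesssim\sqrt n\|x\|_\infty$. Connectedness gives $|x_k-x_j|\le\sqrt n\|Ex\|$, and hence
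\begin{equation}\label{eq.poincare}
\|x\|\lesssim n\|Ex\|\quad\text{if }\ip x{\mathbf 1}=0 .
\end{equation}

A constant $\rho\in(0,1/9]$ will be fixed in Lemma \ref{lem.quad}. Define
\[
h_e(w)=B_e\big(\sin(\delta^*_e+w)-\sin\delta^*_e\big),\quad |w|\le\rho\cos\lambda,
\]
and continue $h_e$ affinely to a $C^1$ function on $\mathbb R$. Let $a_e=h_e'(0)$. Then $h_e'$ is $\Lambda$-Lipschitz, and
\[
|h_e'-a_e|\le\rho a_e,\qquad h_e'\ge c_0:=\cos\lambda/(2\Lambda).
\]
The potential $\Phi(x)=\sum_e\int_0^{(Ex)_e}h_e$ is convex and comparable to $\|Ex\|^2$, and $\nabla\Phi(x)=E^*h(Ex)$. Put $L=E^*\diag(a_e)E$ and $\mu=\diag(m_k/d_k)$. We study
\begin{equation}\label{eq.x}
\mu\ddot x+\dot x+\nabla\Phi(x)=-E^*g,\qquad\|g(t)\|_\infty\le\eta .
\end{equation}
In Appendices \ref{app.notation}--\ref{app.inertia}, all states and inputs vanish for $t<0$. Differential relations hold almost everywhere. We will prove that
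\begin{equation}\label{eq.goal}
\|Ex(t)\|_\infty\lesssim G\quad\text{whenever }0<G:=\eta\sqrt n\le1 .
\end{equation}

This implies Theorem \ref{th.bound}. Indeed, take $\eta=3\Lambda\varepsilon$ and $g_e=(V_kV_j-1)B_e\sin\delta_e$ along the true trajectory. Then $x=\delta-\delta^*$ solves \eqref{eq.x} until $\|Ex\|_\infty$ reaches $\rho\cos\lambda$. By \eqref{eq.goal}, this never happens if $c_1$ is small.

\begin{lemma}\label{lem.quad}
The constant $\rho$ can be chosen so that the following holds. Suppose that
\[
\mu\ddot y+\dot y+E^*\diag(\tilde a_e(t))Ey=-E^*\gamma,\quad|\tilde a_e-a_e|\le\rho a_e .
\]
Then $W=\frac12\|y+\mu\dot y\|^2+\frac1{2\rho}(\ip{\mu\dot y}{\dot y}+\ip{Ly}y)$ satisfies $\|y\|^2\lesssim W$ and
\[
\dot W\le-c\,(\|Ey\|^2+\|\dot y\|^2)+C\|\gamma\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
The first claim follows from $y=(y+\mu\dot y)-\mu\dot y$. With products of line vectors taken entrywise,
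\begin{align*}
\dot W={}&-\ip{E(y+\mu\dot y)}{\tilde aEy+\gamma}-\rho^{-1}\|\dot y\|^2\\
&-\rho^{-1}\ip{E\dot y}{(\tilde a-a)Ey+\gamma}\\
\le{}&-c_0\|Ey\|^2-\rho^{-1}\|\dot y\|^2+C_0\|Ey\|\|\dot y\|\\
&+C_0\|\gamma\|(\|Ey\|+\rho^{-1}\|\dot y\|),
\end{align*}
where $C_0$ does not depend on $\rho$. Take $\rho=\min(1/9,c_0/C_0^2)$ and apply Young's inequality.
\end{IEEEproof}

The lemma applies to \eqref{eq.x}, with $\tilde a_e$ the secant slope of $h_e$. Since $\ip{x+\mu\dot x}{\mathbf1}=0$ is conserved, \eqref{eq.poincare} gives $W\lesssim n^2(\|Ex\|^2+\|\dot x\|^2)$. Therefore $\|Ex\|\lesssim nG$. This is the $n^{-3/2}$ band mentioned in the Introduction. It proves \eqref{eq.goal} for bounded $n$, so we may assume that $n$ exceeds a large constant.

\subsection{Proof of the Bound without Inertia}
\label{app.first}

\begin{lemma}\label{lem.first}
Suppose that $\dot z+\nabla\Phi(z)=-E^*(g+\tilde g)$ up to time $T$, with $\|g\|_\infty\le\eta$ and $\|\tilde g\|\le\tilde G$. Put $\Gamma=G+\tilde G$. Then
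\[
\|Ez(T)\|\lesssim\Gamma\sqrt\ell,\qquad \|Ez(T)\|_\infty\lesssim G+\tilde G\sqrt\ell .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: smoothing at time scale $s$.} For $s>0$, let $\hat z$ attain the minimum in
\[
\Phi_s(z)=\min_y\big\{\Phi(y)+\|z-y\|^2/(2s)\big\}.
\]
Put $p=\nabla\Phi(\hat z)$, so that $z=\hat z+sp$. By the implicit function theorem, $\hat z$ is $C^1$ in $(s,z)$. We claim that
\begin{equation}\label{eq.p}
\|p\|^2\lesssim\Gamma^2/s\qquad\text{for all }s>0,\ t\le T .
\end{equation}

To prove this at $(s_1,t_1)$, let $s=s_1+(t_1-t)/2$ for $0\le t\le t_1$. Write $h'=h'(E\hat z)$ and $K=E^*\diag(h')E$. Then
\[
\nabla\Phi(z)=p+sKp+E^*R,\qquad |R_e|\le\tfrac14h_e'\,s|(Ep)_e|,
\]
because $2\rho/(1-\rho)\le1/4$. With $\gamma=g+\tilde g$, differentiation of $z=\hat z+sp$ gives
\[
(I+sK)\dot{\hat z}=-(\tfrac12I+sK)p-E^*(\gamma+R).
\]
Since $\dot p=K\dot{\hat z}$, the vector $\tilde p=K(I+sK)^{-1}p$ satisfies
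\[
\ip p{\dot p}=-\ip{\tilde p}{(\tfrac12I+sK)p}-\ip{E\tilde p}{\gamma+R}.
\]
Let $A^2=\ip p{Kp}$. The operator $K$ is self-adjoint and nonnegative. Hence the first term is at most $-A^2/2$, and $\sum_eh_e'(E\tilde p)_e^2\le A^2/s^2$. By Cauchy--Schwarz,
\[
\ip p{\dot p}\le-\tfrac12A^2+\tfrac14A^2+CA\Gamma/s\le C\Gamma^2/s^2 .
\]
Integration from $t=0$, where $p=0$, proves \eqref{eq.p}.

Next, consider a line $\{k,j\}$ with $\hat z_k>\hat z_j$, and sum $Dp=E^Th(E\hat z)$ over $\{i:\hat z_i\ge\hat z_k\}$. Every line leaving this set contributes a nonnegative amount, and the given line contributes at least $c_0(\hat z_k-\hat z_j)$. Thus
\begin{equation}\label{eq.cut}
\|E\hat z\|_\infty\lesssim\textstyle\sum_id_i|p_i|\lesssim\sqrt n\,\|p\| .
\end{equation}
At $s=n^2$, \eqref{eq.p} and \eqref{eq.cut} give $\Phi_{n^2}(z)\lesssim\Gamma^2$. Since $\partial_s\Phi_s=-\|p\|^2/2$, we obtain $\|Ez\|^2\lesssim\Phi_1(z)\lesssim\Gamma^2\ell$. This is the first assertion.

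\emph{Step 2: a different penalty.} Let $\nu=\Lambda^2\eta^2/(2c_0)$ and $\beta=\sqrt{2\nu(n+1)}\lesssim G$. Define
\[
F(s,r)=-2\nu\ln\int_{-\beta}^{\beta}\frac{e^{-(r-y)^2/(4\nu s)}}{\sqrt{4\pi\nu s}}\,dy .
\]
The integral solves the heat equation with diffusivity $\nu$, so
\begin{equation}\label{eq.hj}
F_s=\nu F_{rr}-\tfrac12F_r^2 .
\end{equation}
Let $\kappa_2,\kappa_3$ be the second and third central moments of the probability density on $[-\beta,\beta]$ proportional to the integrand. Differentiation gives
\[
F_{rr}=\frac1s-\frac{\kappa_2}{2\nu s^2},\qquad F_{rrr}=-\frac{2\nu\kappa_3}{(2\nu s)^3}.
\]
We use two standard facts \cite{prekopa,lv}. Convolution preserves log-concavity, and every log-concave density on $\mathbb R$ has $|\kappa_3|\le C\kappa_2^{3/2}$ with an absolute $C$. The first gives $F_{rr}\ge0$, hence $\kappa_2\le2\nu s$. Therefore
\begin{equation}\label{eq.Fder}
0\le F_{rr}\le1/s,\qquad|F_{rrr}|\lesssim\eta^{-1}s^{-3/2}.
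\end{equation}
The Gaussian tail bound, the evenness of $F$ and the choice of $\beta$ also give
\begin{equation}\label{eq.Fends}
F(s,r)\ge\frac{(|r|-\beta)_+^2}{2s},\quad F(n+1,r)\lesssim\eta^2+\frac{r^2}n .
\end{equation}

\emph{Step 3: the last $n$ time units.} Let $z^\circ,p^\circ$ be the vectors $\hat z,p$ for $s=n$ at time $T-n$. By \eqref{eq.p} and \eqref{eq.cut},
\begin{equation}\label{eq.start}
\begin{gathered}
\|z(T-n)-z^\circ\|^2\lesssim n\Gamma^2,\qquad\|p^\circ\|^2\lesssim\Gamma^2/n,\\
\|Ez^\circ\|_\infty\lesssim\Gamma .
\end{gathered}
\end{equation}
Put $\Psi(y)=\Phi(y)-\Phi(z^\circ)-\ip{p^\circ}{y-z^\circ}$, which is at least $\frac{c_0}2\|E(y-z^\circ)\|^2$. For $T-n\le t\le T$, now let $s=T-t+1$ and
\[
U(t)=\min_y\Big\{\Psi(y)+\sum_kd_kF\big(s,z_k(t)-y_k\big)\Big\}.
\]
By \eqref{eq.Fends}, minimizers exist and remain bounded. Thus $U$ is Lipschitz, and its derivative can be computed almost everywhere with a minimizer $y$ held fixed.

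Put $r=z-y$ and $f_k=F_r(s,r_k)$. Optimality gives $\nabla\Phi(y)=p^\circ+f$. By \eqref{eq.hj},
\begin{align}
\dot U={}&-\nu\sum_kd_kF_{rr}(s,r_k)+\tfrac12\|f\|^2-\ip f{p^\circ+f}\nonumber\\
&-\ip{Ef}{h(Ez)-h(Ey)+g+\tilde g}.\label{eq.Udot}
\end{align}
The second and third terms sum to at most $\|p^\circ\|^2/2$.

For a line $e=\{k,j\}$, let $w=(Er)_e$. Then $(Ef)_e=\sigma w$, where $\sigma\in[0,1/s]$ is the mean of $F_{rr}$ between $r_j$ and $r_k$. This line contributes at most
\[
\sigma\big(|\tilde g_e||w|-\tfrac{c_0}2w^2\big)+\sigma\big(\eta|w|-\tfrac{c_0}2w^2\big)
\]
to the last term of \eqref{eq.Udot}. The first summand is at most $\tilde g_e^2/(2c_0s)$. The second is nonpositive unless $|w|<2\eta/c_0$. In that case \eqref{eq.Fder} bounds it by
\[
\frac{\eta^2\sigma}{2c_0}\le\frac{\eta^2}{2c_0}\big(F_{rr}(s,r_k)+Cs^{-3/2}\big).
\]
Bus $k$ meets at most $\Lambda\le\Lambda^2d_k$ lines. By the choice of $\nu$, the first term of \eqref{eq.Udot} therefore absorbs all these values of $F_{rr}$. We are left with
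\[
\dot U\le C\big(\Gamma^2/n+G^2s^{-3/2}+\tilde G^2/s\big).
\]
Choosing $y=z^\circ$ shows that $U(T-n)\lesssim\Gamma^2$. Hence $U(T)\lesssim G^2+\tilde G^2\ell$. At time $T$, \eqref{eq.Fends} and \eqref{eq.start} give
\begin{align*}
\|Ez\|_\infty&\le\|Ez^\circ\|_\infty+\|E(y-z^\circ)\|+2\|r\|_\infty\\
&\lesssim\Gamma+\beta+\sqrt{U(T)},
\end{align*}
which is the second assertion.
\end{IEEEproof}

\subsection{Proof of the Bound with Inertia}
\label{app.inertia}

For $S\ge1$, define the slow part $\bar g$ of $g$ by $S\dot{\bar g}+\bar g=g$. Then $\|\bar g\|_\infty\le\eta$ and $\|\dot{\bar g}\|_\infty\le2\eta/S$. Let $b$ be the linear response to the fast part:
\begin{equation}\label{eq.b}
\mu\ddot b+\dot b+Lb=-E^*(g-\bar g).
\end{equation}

\begin{lemma}\label{lem.fast}
There is a constant $\alpha>0$ such that, for $S=n^\alpha$,
\[
\|b\|\lesssim GS^2,\qquad\|b\|_\infty+\|\dot b\|_\infty\lesssim GS^{-6}.
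\]
\end{lemma}

\begin{IEEEproof}
Let $Z(\zeta)=(\mu\zeta+I+L/\zeta)^{-1}$. The transfer matrix from $g$ to $b$ is $-S(1+S\zeta)^{-1}Z(\zeta)E^*$.

The numerical range of $\mu\zeta+I+L/\zeta$ consists of numbers $\omega=1+\mu_0\zeta+l_0/\zeta$ with $0\le\mu_0,l_0\le C$. Choose a constant $\vartheta\in(0,\pi/4]$ with $4C\sin\vartheta\le1$. If $|\arg\zeta|\le\pi/2$, then $\operatorname{Re}\omega\ge1$. If $\pi/2<|\arg\zeta|\le\pi/2+\vartheta$, then the inequality
\[
\mu_0|\zeta|+l_0/|\zeta|\le\big|\mu_0|\zeta|-l_0/|\zeta|\big|+2\sqrt{\mu_0l_0}
\]
gives $\operatorname{Re}\omega+|\operatorname{Im}\omega|\ge1/2$. So $\|Z\|\le4$, and hence $\|Z\|_\infty\lesssim\sqrt n$, throughout the sector $|\arg\zeta|\le\pi/2+\vartheta$.

For $\zeta>0$, the matrix $Z^{-1}$ has nonpositive off-diagonal entries and row sums at least $1$. Thus $\|Z\|_\infty\le1$ there. Hadamard's three-lines theorem, in the variable $\ln\zeta$, now gives
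\[
\|Z(\zeta)\|_\infty\lesssim n^{1/2-8\alpha},\qquad 8\alpha:=\frac{\vartheta}{2\pi+4\vartheta},
\]
on the rays $\arg\zeta=\pm(\pi+\vartheta)/2$.

By \eqref{eq.poincare}, any vector $E^*\gamma$ equals $Ly$ for some $y$ with $\|y\|\lesssim n\|\gamma\|$. Also $ZL=\zeta(I-Z(\mu\zeta+I))$. In the sector, for $|\zeta|\le1$, we get $\|ZE^*\|\lesssim n|\zeta|$ and $\|ZE^*\|_\infty\lesssim n^{3/2}|\zeta|$.

The transfer matrix is thus strictly proper, with no pole in the closed sector. We invert the Laplace transform along the two rays, where $\int_0^\infty|e^{\zeta t}|dt\lesssim1/|\zeta|$. In either norm, the time integral of the norm of the impulse response is at most
\[
C\int_{\rm rays}\min(S,|\zeta|^{-1})\,\|Z(\zeta)E^*\|\,\frac{|d\zeta|}{|\zeta|}.
\]
This yields $\|b\|\lesssim GS\ell$ and $\|b\|_\infty\lesssim GS^{-7}\ell$, and $\ell\lesssim S$. Finally, by \eqref{eq.b}, each $\dot b_k$ is the output of a filter $(1+\mu_k\zeta)^{-1}$ whose input is $O(\sup_t\|b\|_\infty+\eta)$. Since $\eta\le GS^{-6}$, this bounds $\|\dot b\|_\infty$.
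\end{IEEEproof}

We now prove \eqref{eq.goal}. Put $\xi=x-b$ and $q=\dot\xi$. Then
\begin{equation}\label{eq.xi}
\mu\dot q+q+\nabla\Phi(\xi)=-E^*\gamma,\qquad\gamma=\bar g+R,
\end{equation}
where now $R=h(E\xi+Eb)-h(E\xi)-aEb$. Since $h'$ is Lipschitz, we have entrywise
\begin{align*}
|R|&\lesssim|Eb|\,(|E\xi|+|Eb|),\\
|\dot R|&\lesssim|Eb|\,|Eq|+|E\dot b|\,(|E\xi|+|Eb|).
\end{align*}
The input $\gamma$ is locally Lipschitz and vanishes at $t=0$. By \eqref{eq.xi}, the same is true of $q$ and $\mu\dot q$. Suppose that, up to some time $T$,
\begin{equation}\label{eq.boot}
\|q\|\le G/\sqrt\ell,\qquad\|E\xi\|\le GS^2 .
\end{equation}
Lemma \ref{lem.fast} and $G\le1$ give $\|R\|+\|\dot R\|\lesssim GS^{-4}$. Hence $\|\gamma\|\lesssim G$ and $\|\dot\gamma\|\lesssim G/S$.

The vector $z=\xi+\mu q$ satisfies $\dot z+\nabla\Phi(z)=-E^*(\bar g+\tilde g)$, with
\[
\tilde g=R+h(E\xi)-h(Ez),\qquad\|\tilde g\|\lesssim G/\sqrt\ell .
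\]
Lemma \ref{lem.first} therefore gives, up to time $T$,
\begin{equation}\label{eq.xibound}
\|E\xi\|\lesssim G\sqrt\ell,\qquad\|E\xi\|_\infty\lesssim G .
\end{equation}

It remains to improve the bound on $q$. The quantity $\frac12\ip{\mu q}q+\Phi(\xi)+\ip\gamma{E\xi}$ is $O(G^2\ell)$, and its derivative is $-\|q\|^2+\ip{\dot\gamma}{E\xi}$. Consequently,
\begin{equation}\label{eq.qavg}
\int_{t-S}^t\|q\|^2\lesssim G^2\ell\qquad(t\le T).
\end{equation}
Differentiating \eqref{eq.xi} shows that Lemma \ref{lem.quad} applies to $y=q$, with input $\dot\gamma$. Since $W\lesssim\|q\|^2+\|\dot q\|^2$ and $S\ge1$,
\[
\dot W\le-\frac cSW+\frac CS\|q\|^2+\frac{CG^2}{S^2}.
\]
Integrating, and using \eqref{eq.qavg} on successive intervals of length $S$, we obtain $\|q\|^2\lesssim W\lesssim G^2\ell/S$.

For large $n$, this bound and \eqref{eq.xibound} give \eqref{eq.boot} with both right-hand sides halved. By continuity, \eqref{eq.boot} and \eqref{eq.xibound} hold for all time. Thus $\|Ex\|_\infty\le\|E\xi\|_\infty+2\|b\|_\infty\lesssim G$. This proves \eqref{eq.goal} and Theorem \ref{th.bound}. \hfill$\blacksquare$

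\subsection{Proof of the Clearing Time Certificate}
\label{app.cct}

Let $\bar\delta$ be the fault-free trajectory under the same voltage signal, and put $y=\delta-\bar\delta$. By Theorem \ref{th.bound}, $|\bar\delta_e-\delta^*_e|\le\sigma:=C_1\varepsilon\sqrt n$. We can make $\sigma$ as small as needed through the choice of $c$. With $M=\diag(m_k)$,
\[
M\ddot y+D\dot y+E^T\big(f(Ey)+R\big)=\varphi E^T\mathbf 1_{uv}.
\]
Here $f_e(w)=B_e(\sin(\delta_e^*+w)-\sin\delta^*_e)$, the remainder obeys $|R_e|\lesssim\sigma|(Ey)_e|$, and $\mathbf 1_{uv}$ indicates the faulted line. Also, $|\varphi|\le(1+\sigma)^2B_{uv}$ during the fault, and $\varphi=0$ otherwise.

Consider the region where $|\delta^*_e+(Ey)_e|\le\pi/2-\sigma$ on all lines. There $\delta\in\mathcal Q$, and $wf_e(w)\gtrsim w^2$ for $w=(Ey)_e$. Let
\[
\mathcal V=\tfrac12\dot y^TM\dot y+\sum_e\int_0^{(Ey)_e}\!f_e+\sqrt\sigma\big(y^TM\dot y+\tfrac12y^TDy\big).
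\]
If $\sqrt\sigma\le\Lambda^{-2}$, the quadratic terms have a nonnegative sum. Hence $\mathcal V\ge(1-C\sigma)W_{\min}$ on the boundary of the region. Moreover,
\begin{align*}
\dot{\mathcal V}={}&-\dot y^T(D-\sqrt\sigma M)\dot y-\sqrt\sigma\ip{f(Ey)}{Ey}\\
&+\ip{\varphi\mathbf1_{uv}-R}{E\dot y+\sqrt\sigma Ey}.
\end{align*}
The terms containing $R$ are at most $C\sigma(\|Ey\|^2+\|\dot y\|^2)$. For small $\sigma$, inside the region,
\[
\dot{\mathcal V}\le-(1-C\sqrt\sigma)\dot y^TD\dot y+|\varphi|\big(|\dot y_u-\dot y_v|+C\sqrt\sigma\big).
\]
Completing squares gives $\dot{\mathcal V}\le(1+C\sqrt\sigma)W_{\min}/\tau^0_{uv}$ during the fault, and $\dot{\mathcal V}\le0$ afterwards. Since $\mathcal V(t_F)=0$, the boundary is never reached if $\kappa(1+C\sqrt\sigma)<1-C\sigma$.

Finally, suppose that the voltages are eventually nominal. The trajectory stays in $\mathcal Q$, where $\delta^*$ is the only equilibrium up to rotation, because the sine is strictly increasing on $[-\pi/2,\pi/2]$. LaSalle's principle for the classical energy gives recovery. \hfill$\blacksquare$

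\subsection{Proof of the Loss of Stability}
\label{app.slip}

We prove Theorem \ref{th.example}(a). As in flatness-based motion planning \cite{fliess}, we prescribe the trajectory and solve for the input. The two areas have opposite angles and equal voltages, and buses at the same depth in one area behave identically. We describe the first area. Line angles and flows are oriented toward the tie line and then into the second area.

\emph{Step 1: the trajectory.} Fix a smooth $\theta:[0,1]\to(0,\pi)$ that equals $\lambda$ near $0$ and $\pi-\lambda$ near $1$, and satisfies
\[
I=\int_0^1(f_0-\sin\theta(s))\,ds>0 .
\]
For instance, let $\theta=\lambda/2$ on most of the interval. Put $T=n(\pi/2-\lambda)/(2I)$, which has order $J^2$, and let $s=t/T$.

Give the tie line the angle $\theta(s)$, and give the binary tree lines at depth $i=1,\dots,H$ the angle $\arcsin(2^{-i}\sin\theta(s))$. This determines $x=\delta-\delta^*$ on the binary tree. Let $X(s)$ be its value at the leaves. At the $j$th bus of each feeder, set $x=X+(Y-X)j/J$, where $Y(s)$ is determined by
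\begin{equation}\label{eq.mass}
\sum_{k\in\text{area}}x_k=T\int_0^s(f_0-\sin\theta).
\end{equation}
The contribution of depth $i$ to $X$ is $O(2^{-i})$, together with its derivatives. The coefficient of $Y$ in \eqref{eq.mass} is $J(J+1)/2$. Therefore all $x_k$ and their first two $s$-derivatives are bounded uniformly in $J$, and
\[
w_k:=m_k\ddot x_k+\dot x_k=O(J^{-2}),\qquad\ddot x_k=O(J^{-4}).
\]
Near $s=0$ we have $x=0$. Near $s=1$, the choice of $T$ gives $x_k=\pi/2-\lambda$ throughout the area. The motion thus ends at rest, with tie angle $\pi-\lambda$ and all other line angles nominal.

\emph{Step 2: the voltages.} The numbers $w_k$ sum to zero over the two areas. On a tree, \eqref{eq.model} then determines the required flow on every line. Let $A_i$ be this flow divided by the sine of the prescribed angle, for a line at depth $i$. The tie line has depth $0$.

By \eqref{eq.mass}, the tie flow is $f_0-\sum_{\rm area}w_k=\sin\theta+O(J^{-2})$. For $i\le H$, the total flow at depth $i$ differs from it by the sum of $w_k$ over the $2^i-1$ buses of smaller depth. Since $\sin\theta$ is bounded away from zero,
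\[
\ln A_i=O(2^iJ^{-2}),\qquad0\le i\le H .
\]
The $j$th feeder line carries $f_0$ minus the sum of $w_k$ over feeder buses $j,\dots,J$. Its angle $\lambda+(Y-X)/J$ does not depend on $j$. For large $J$, along the feeder,
\[
\ln A_i=O(J^{-1}),\qquad\ln A_{i+1}-\ln A_i=O(J^{-2}).
\]
Define the voltage at depth $i$ by $V_{(0)}=\sqrt{A_0}$ and $V_{(i)}=A_i/V_{(i-1)}$. Then the prescribed trajectory solves \eqref{eq.model} exactly.

The number $\ln V_{(i)}$ is an alternating sum of $\frac12\ln A_0,\ln A_1,\dots,\ln A_i$. Its tie and binary tree terms total $O(1/J)$ in absolute value. Its feeder terms total $O(1/J)$ after consecutive terms are paired. Hence $|V_k-1|\le\varepsilon/2$ if $C_2$ is large.

\emph{Step 3: crossing the boundary.} During one more unit of time, rotate the two areas rigidly and smoothly, ending at rest with tie angle $\pi-\lambda+\nu$. Define the voltages as in Step 2. All nominal flows are nonzero, so for fixed $J$ these voltages tend uniformly to $1$ as $\nu\downarrow0$. Choose $\nu\in(0,\lambda)$ so that they lie in the band. Afterwards set $V\equiv1$.

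From then on, the energy $\frac12\sum_km_k\dot\delta_k^2+\sum_eU_e(\delta_e)$ is nonincreasing, where
\[
U_e(w)=\int_{\delta_e^*}^w(\sin y-\sin\delta^*_e)\,dy .
\]
In $\mathcal P$, every $U_e$ is nonnegative. On the two faces belonging to line $e$, we have $U_e\ge\psi(|\delta^*_e|)$, where $\psi(y)=2\cos y-(\pi-2y)\sin y$ decreases on $[0,\pi/2]$. So the energy is at least $\psi(\lambda)$ on the boundary of $\mathcal P$.

The state we have reached lies outside $\mathcal P$, and its energy is
\[
U_{\rm tie}(\pi-\lambda+\nu)<U_{\rm tie}(\pi-\lambda)=\psi(\lambda).
\]
The trajectory can therefore never return to $\mathcal P$. \hfill$\blacksquare$

\subsection{Proof of the Effect of a Common Voltage Step}
\label{app.step}

We prove Theorem \ref{th.example}(b). The constants here do not depend on $C_2$ or on the integer $A\ge1$ chosen below. We take $J_0$ last, so that $\varepsilon$ is small and $\varepsilon\sqrt J\le1$.

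By uniqueness, the trajectory has the symmetries used above. Let $\delta^V$ be the new equilibrium, with $\sin\delta_e^V=V^{-2}\sin\delta^*_e$ and opposite angles in the two areas. Put $y=\delta-\delta^V$. Initially, $y=O(\varepsilon)$ on the binary tree, and $Ey$ has a common value, of magnitude comparable to $\varepsilon$, on all feeder lines of the first area. The mean $\bar y$ over this area thus satisfies $|\bar y(0)|\ge cJ\varepsilon$.

Suppose that the trajectory stays in $\mathcal Q$. The energy relative to $\delta^V$ is then nonnegative. It starts at $O(n\varepsilon^2)$ and has derivative $-\|\dot y\|^2$. Consequently,
\[
\sum_km_k\dot y_k^2\lesssim n\varepsilon^2,\qquad\int_0^\infty\|\dot y\|^2\lesssim n\varepsilon^2 .
\]
The sum of $y_k+m_k\dot y_k$ over the area changes at a bounded rate, since the tie flow is bounded. For large $J$ it follows that
\begin{equation}\label{eq.mean}
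|\bar y(t)|\ge cJ\varepsilon-CA,\qquad0\le t\le An .
\end{equation}

Choose a unit interval $\mathcal I\subset[0,An]$ with $\int_{\mathcal I}\|\dot y\|^2\lesssim\varepsilon^2/A$. Let $\chi\ge0$ be a translate of a fixed smooth bump, supported in $\mathcal I$ and of integral one. Put $w_k=\int\chi\,(m_k\ddot y_k+\dot y_k)$. Integration by parts gives $\|w\|\lesssim\varepsilon/\sqrt A$.

Let $\varphi_e$ be the $\chi$-average of the deviation of the flow on $e$ from its equilibrium value. We bound it by power balance and symmetry. Each feeder has $J$ buses and carries at most a fraction $1/J$ of $\|w\|^2$, so on its lines
\[
|\varphi_e|\le\sum_{k\in\text{feeder}}|w_k|\le\|w\| .
\]
At depth $i\le H$, balancing from the tie line gives
\[
|\varphi_e|\lesssim2^{-i}(1+\sqrt J\|w\|)\lesssim2^{-i}.
\]

In $\mathcal Q$, the angle deviation on a line is bounded by a constant times its flow deviation. For $t\in\mathcal I$, therefore,
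\[
|(Ey)_e(t)|\lesssim|\varphi_e|+\int_{\mathcal I}|(E\dot y)_e| .
\]
Sum this along a path from the tie line to any bus, recalling that $y$ at the root is half the tie deviation. The path has $O(J)$ lines, so the integrals contribute $O(\varepsilon\sqrt J)=O(1)$. We obtain
\[
\|y(t)\|_\infty\le C\big(1+J\varepsilon/\sqrt A\big),\qquad t\in\mathcal I .
\]
Choose first $A$ large and then $C_2$ large. Since $J\varepsilon$ is comparable to $C_2$, this contradicts \eqref{eq.mean}. \hfill$\blacksquare$

\end{document}
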